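\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}[2]{\smallskip\noindent\emph{\textbf{Step #1:} #2.}\ }
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Index Policies for Anomaly Localization with Switching and Dependent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $K$ components is probed one component at a time, and every abnormal component accrues cost until its state is declared. Cohen, Zhao and Swami found optimal index policies for independent anomalies and for a single anomaly, assuming that no test is interrupted. This paper allows interruptions and determines all priors for which an index policy is optimal for every choice of costs and component tests. Given the marginals, these priors form a one-parameter family that contains both earlier models. We then optimize the tests as well, for simple hypotheses, under error constraints that hold conditionally on the data of the other components and at levels attained by sequential probability ratio tests. Without switching, a fixed order is exactly optimal throughout the family. With free switching and at most one anomaly, a closed-form index is within $O(\epsilon\log(1/\epsilon))$ of the minimal cost, where $\epsilon$ is the largest error level. Under second-moment, rate and no-tie conditions, the additive gap tends to zero on the rest of the family and stays bounded for every prior with full support.
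\end{abstract}

\begin{IEEEkeywords}
Anomaly localization, index policy, dependent components, Sequential Probability Ratio Test (SPRT).
\end{IEEEkeywords}

\section{Introduction}

Consider $K$ components whose states, normal or abnormal, must be found from noisy observations. One component is observed per time unit. Component $k$ is abnormal with probability $\pi_k$, and it then costs $c_k$ per time unit until its state is declared. The aim is to minimize the total expected cost while keeping each declaration reliable.

Cohen, Zhao and Swami \cite[Theorem 1]{CZS} solved this problem under two restrictions. First, a test cannot be interrupted. Second, either the states are independent or exactly one component is abnormal (the exclusive model). Their solution runs SPRTs in decreasing order of $\pi_kc_k/\E(N_k)$ in the first model and of $\pi_kc_k/\E(N_k|H_0)$ in the second, where $N_k$ is the sample size. They left the problem with switching open, and remarked that other dependence structures may defeat a fixed order. This paper addresses both restrictions.

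\subsection{Main Results}

Call the prior a \emph{$\rho$-model} if every nonempty set $A$ of components is entirely abnormal with probability $\rho^{|A|-1}\prod_{k\in A}\pi_k$. The independent model has $\rho=1$ and the exclusive model has $\rho=0$.

Theorem~\ref{th:index} concerns the scheduling of given component tests, with switching forbidden, free, or allowed at prescribed sample counts. It shows that \emph{an optimal index policy exists for all costs and tests if and only if the prior is a $\rho$-model}, and it gives the index and the minimal cost. The result is exact at all error levels.

The remaining theorems optimize over the tests too. They assume simple hypotheses, error levels attained by SPRTs, and error constraints that hold conditionally on the other components' data.
\begin{itemize}
\item Without switching, the conclusion of \cite[Theorem 1]{CZS} extends to all $\rho$-models and to no other prior (Theorem~\ref{th:order}). The two indices of \cite{CZS} become one, whose denominator is the mean length of the test \emph{given that a specified other component is abnormal}.
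\item With free switching and $\rho=0$, it is optimal up to an explicit $O(\epsilon\log(1/\epsilon))$ to probe the component with the largest product of posterior probability, cost and a constant $\ell_k$ (Theorem~\ref{th:exclusive}). Here $\epsilon$ is the largest error level. No moment or symmetry condition is needed.
\item With free switching, and under second-moment, rate and no-tie conditions, a closed-form index has additive gap $o(1)$ for every $\rho>0$. A version that ignores the prior has gap $O(1)$ for every prior with full support (Theorem~\ref{th:general}).
\end{itemize}

\subsection{Applications}

Suppose that an attack on a network occurs with probability $1/\rho<1$ and, if it occurs, compromises the hosts independently. This is a $\rho$-model with positively correlated states. Suppose instead that hosts fail independently, and that an alarm of prior probability $\rho<1$ reports that at least one has failed. The conditional law is a $\rho$-model with negatively correlated states. The exclusive model is its limit for rare failures. Switching at prescribed sample counts describes a monitor that reads traffic in batches.

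\subsection{Related Work}

The closest work after \cite{CZS} is that of Cohen and Zhao \cite{CZ}. For independent states and free switching, they gave a rule for scheduling SPRTs whose cost is within a factor $1+o(1)$ of the minimum. Gurevich, Cohen and Zhao \cite{GCZ} established asymptotic optimality for polynomial costs. Xing and Fellouris \cite{XF} obtained first-order optimality for the successive declaration times. The policies of \cite{CZ,XF} schedule SPRTs, so under a $\rho$-model the policy of Theorem~\ref{th:index} costs no more than either of them with the same thresholds. Our additive bounds are finer than first order. They are proved, however, for conditional error constraints, which are stricter than the constraints of \cite{CZ,XF}. The asymptotic results of \cite{CZIT,HCZ} concern a different problem, with one terminal decision that may rely on the known number of anomalies.

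For independent states, the sufficiency part of Theorem~\ref{th:index} is an instance of the index theorem for preemptive scheduling and tax problems \cite{Sevcik,Gittins,VWB}. Our proof of it follows Weber's prevailing-charge argument \cite{Weber} and uses the decomposition into pairs familiar from stochastic scheduling \cite{Weiss}. The idea that search for a single object can be recast as a bandit problem goes back to Kelly's contribution to the discussion of \cite{Gittins}. Examples in which dependence defeats index rules are known in other search problems, see e.g.\ \cite{Vu}. Theorem~\ref{th:index} identifies exactly which priors do so here.

Keener \cite{Keener85,Keener86} solved infinite-horizon bandits with two states of nature, or with independent two-hypothesis arms, in terms of ladder variables. The rule of Theorem~\ref{th:exclusive} is of this type, and its constants $\ell_k$ are those of Lorden \cite{Lorden77}. The running-supremum identity in its proof is in the spirit of Bank and El Karoui \cite{BEK}. We use it to bound the cost of all admissible strategies, including those whose tests are not SPRTs.

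\subsection{Organization}

Section~\ref{sec:model} states the problem and Section~\ref{sec:pairs} splits the cost into pairs. Sections~\ref{sec:simple} and~\ref{sec:composite} treat simple and composite hypotheses. Section~\ref{sec:example} gives examples. The theorems are proved in the Appendix.

\section{System Model and Problem Formulation}
\label{sec:model}

Let $K\ge2$ and let $X\in\{0,1\}^K$ be the random state, with $X_k=1$ if component $k$ is abnormal. Assume $\pi_k=\PP(X_k=1)>0$ and $c_k>0$, and put $w_k=\pi_kc_k$. The successive observations of component $k$ form a sequence $Y_k$, whose first $n$ terms generate the $\sigma$-field $\F_k(n)$. Given $X$, the sequences are independent and $Y_k$ has law $P_k^{X_k}$. Expectation under $P_k^i$ is written $E_k^i$.

Except in Section~\ref{sec:composite}, $Y_k$ is i.i.d.\ under each law, with distinct and mutually absolutely continuous marginals. Let $L_k(n)$ be the likelihood ratio of $P_k^1$ to $P_k^0$ on $\F_k(n)$, with $L_k(0)=1$.

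\begin{definition}
For $\rho\ge0$, the prior is a \emph{$\rho$-model} if, with $0^0=1$,
\begin{equation}\label{eq:rho}
\PP(X_k=1\text{ for all }k\in A)=\rho^{|A|-1}\prod_{k\in A}\pi_k
\qquad\text{for all }A\ne\emptyset .
\end{equation}
In this case put $q_k=\rho\pi_k$ and $Q_k=(1-q_k)P_k^0+q_kP_k^1$.
\end{definition}

Here $q_k=\PP(X_k=1|X_j=1)\le1$ for $j\neq k$. For $\rho=0$, \eqref{eq:rho} says that at most one component is abnormal. For $\rho>0$, it says that on nonzero states the prior is $1/\rho$ times the product of the Bernoulli$(q_k)$ laws.

At each time $t=1,2,\dots$, a strategy probes one undeclared component and may then make declarations. It may use the past and an independent random variable $U$. Component $k$ is declared to be in state $\delta_k$ at time $\tau_k$, after $N_k$ of its observations. The cost is
\begin{equation}\label{eq:cost}
J=\E\sum_{k=1}^K c_kX_k\tau_k .
\end{equation}

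Switching is governed by sets $I_k\subseteq\{0,1,2,\dots\}$ that contain $0$. An undeclared component $k$ may be left only when its sample count lies in $I_k$. Under \emph{no switching}, as in \cite{CZS}, $I_k=\{0\}$ and each component is declared at the end of its own run of observations. Under \emph{free switching}, $I_k=\{0,1,2,\dots\}$ and declarations may be made at any time.

Let $\G_k$ be generated by $U$ and all sequences $Y_l$, $l\ne k$. Let $\PP_x$ denote probability when the state is $x$.

\begin{definition}
A strategy is \emph{admissible} if, for all $x\in\{0,1\}^K$ and all $k$, it terminates $\PP_x$-almost surely and
\begin{equation}\label{eq:errors}
\PP_x(\delta_k\ne x_k\,|\,\G_k)\le
\begin{cases}\alpha_k,&x_k=0,\\ \beta_k,&x_k=1,\end{cases}
\qquad\text{almost surely.}
\end{equation}
The infimum of $J$ over admissible strategies is denoted by $J^*$.
\end{definition}

A test may thus depend on the other components' data, but it must be valid whatever those data are. The proof in \cite{CZS} uses the constraints in this form, since it compares each test with the SPRT regardless of what preceded it. If the errors were only averaged over the prior, the exclusive case of \cite[Theorem 1]{CZS} would fail; see Section~\ref{sec:example}.

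\section{Decoupling of the Cost into Pairs}
\label{sec:pairs}

For a pair $j\ne k$, let $n_j$ and $n_k$ be the sample counts of $j$ and $k$ at time $\tau_j\wedge\tau_k$. A declared component is never probed again, so $n_j$ is also the count of $j$ at time $\tau_k$. Since $\tau_k$ is the sum of all counts at that time,
\begin{equation}\label{eq:split}
J=\sum_kw_k\E(N_k|X_k=1)+\sum_{j<k}C_{jk},\qquad
C_{jk}=\E(c_kX_kn_j+c_jX_jn_k).
\end{equation}

Suppose that the prior is a $\rho$-model. By \eqref{eq:rho}, given $X_k=1$, a set $A\not\ni k$ is entirely abnormal with probability $\prod_{l\in A}q_l$. These numbers determine the conditional law. Hence, \emph{given $X_k=1$, the other sequences are independent with laws $Q_l$}. Write $\E_{st}$ for expectation when $j$ and $k$ are in states $s$ and $t$ and the other sequences have these laws. Then
\begin{equation}\label{eq:pair}
C_{jk}=w_k\big[(1-q_j)\E_{01}n_j+q_j\E_{11}n_j\big]
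+w_j\big[(1-q_k)\E_{10}n_k+q_k\E_{11}n_k\big].
\end{equation}

We will often condition on $\G_j$. With the other states fixed, $\G_j$ is independent of $Y_j$ and has the same law in both states of $j$. Given $\G_j$, the first $n$ observations of $j$ determine the run until the next observation of $j$ is requested. Consequently $n_j$ and $N_j$ are then stopping times of $\F_j$. The history up to $\tau_j\wedge\tau_k$ is $\F_j(n_j)$-measurable, and the whole history is $\F_j(N_j)$-measurable.

\section{The Simple Hypothesis Case}
\label{sec:simple}

\subsection{A Test for Each Component}

A \emph{component test} consists of a stopping time $N_k\ge1$ of $\F_k$, with finite mean under both laws, and an $\F_k(N_k)$-measurable decision. A \emph{selection rule} for given component tests is a strategy that declares each component as soon as its test ends. It may use the entire history to choose what to probe.

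An \emph{index policy} is a selection rule that, whenever it may switch, probes the undeclared component with the largest index, with ties broken in a fixed order. An index may be any function of the component's own observations and of all the problem parameters. The policies defined below break ties in favor of the smaller label.

The SPRT stops when $\log L_k(n)$ leaves $(-u_k,v_k)$, where $u_k,v_k>0$, and declares an anomaly if the exit is upward. Whenever admissibility is involved, we assume that $\alpha_k,\beta_k$ are the error probabilities of such an SPRT. Its mean sample sizes under $P_k^0$ and $P_k^1$ are denoted by $a_k$ and $b_k$. Every selection rule for these SPRTs is admissible.

The Wald--Wolfowitz theorem \cite{WW,BW} states that a possibly randomized test which terminates almost surely under both laws, and has errors at most $\alpha_k,\beta_k$, has mean sample sizes at least $a_k,b_k$. Thus every admissible strategy satisfies
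\begin{equation}\label{eq:ww}
\E_x(N_k|\G_k)\ge a_k\ \text{ if }x_k=0,\qquad
\E_x(N_k|\G_k)\ge b_k\ \text{ if }x_k=1 .
\end{equation}

\subsection{Optimal Index Policies}

Fix a $\rho$-model and component tests. Let $\E_Q$ be expectation under $Q_1\otimes\dots\otimes Q_K$, and put
\[
W_k=\frac{w_kL_k(N_k)}{1-q_k+q_kL_k(N_k)} .
\]
Call a stopping time $\sigma\le N_k$ of $\F_k$ \emph{permitted} if it always lies in $I_k\cup\{N_k\}$. For $n\in I_k$, on the event $\{n<N_k\}$, define
\begin{equation}\label{eq:gamma}
\gamma_k(n)=\esssup_{\sigma>n\text{ permitted}}
\frac{\E_Q(W_k\one_{\{\sigma=N_k\}}\,|\,\F_k(n))}{\E_Q(\sigma-n\,|\,\F_k(n))}\in(0,\infty).
\end{equation}
Let $\Gamma_k=\min\{\gamma_k(n):n\in I_k,\ n<N_k\}$. The index policy given by \eqref{eq:gamma} is called the \emph{$\gamma$-rule}.

\begin{theorem}\label{th:index}
Fix the prior and any switching sets $I_1,\dots,I_K$.

(a) If the prior is a $\rho$-model, then for all costs, observation laws and component tests, the $\gamma$-rule minimizes $J$ over all selection rules. Its cost is
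\begin{equation}\label{eq:value}
J_\gamma=\sum_kw_kE_k^1N_k+\sum_{j<k}\E_Q\frac{W_jW_k}{\max(\Gamma_j,\Gamma_k)} .
\end{equation}

(b) If the prior is not a $\rho$-model for any $\rho\geq 0$, then there are costs, Bernoulli observation laws and SPRTs for which no index policy minimizes $J$ over the selection rules.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:a} and~\ref{app:b}.
\end{IEEEproof}

Without switching, the only competitor in \eqref{eq:gamma} is $\sigma=N_k$, and the tests can be optimized exactly as well.

\begin{theorem}\label{th:order}
Assume no switching. Under a $\rho$-model, $J^*$ is attained by running the SPRTs in decreasing order of
\begin{equation}\label{eq:order}
\frac{\pi_kc_k}{q_kb_k+(1-q_k)a_k}.
\end{equation}
For every other prior there is an instance in which no admissible strategy with a fixed testing order attains $J^*$.
\end{theorem}
\begin{IEEEproof}
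See Appendix~\ref{app:order}.
\end{IEEEproof}

The choices $\rho=1$ and $\rho=0$ in \eqref{eq:order} give the two indices of \cite{CZS}.

\subsection{A Closed-Form Index under Free Switching}

Define
\begin{equation}\label{eq:ell}
M_k(n)=\sup_{m\ge n}\frac1{L_k(m)},\qquad
\ell_k=E_k^1\big(1-M_k(1)\big)^+ .
\end{equation}
Appendix~\ref{app:exclusive} shows that $\ell_k>0$. The \emph{$\pi c\ell$-rule} schedules the SPRTs by the index
\begin{equation}\label{eq:closed}
g_k(n)=\frac{\pi_kc_k}{q_kb_k+(1-q_k)/(\ell_kL_k(n))}.
\end{equation}
This is \eqref{eq:order} with $a_k$ replaced by $1/(\ell_kL_k(n))$. The change reflects that a component which looks normal can be set aside before its test ends. For $\rho=0$ the posterior probability of $k$ is proportional to $\pi_kL_k(n)$, so the rule maximizes that probability times $c_k\ell_k$.

Let $J_\ell$ be the cost of this rule, and let $J_\gamma$ now refer to the same SPRTs. Put $\Lambda_k=\sup_{n\ge0}1/g_k(n)$, taken over the whole sequence $Y_k$, and
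\begin{equation}\label{eq:Jbar}
\bar J=\sum_kw_kb_k+\sum_{j<k}w_jw_k\,\E_{11}\min(\Lambda_j,\Lambda_k).
\end{equation}

\begin{theorem}\label{th:exclusive}
Assume free switching and $\rho=0$. With $\psi(s)=s(2+\log(1/s))$,
\[
\bar J-\Delta\le J^*\le J_\gamma\le J_\ell\le\bar J,\qquad
\Delta=\sum_{j}\sum_{k\ne j}\frac{w_jw_k\,[\psi(\alpha_j)+\psi(\beta_j)]}{\min(w_j\ell_j,\,w_k\ell_k)} .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exclusive}.
\end{IEEEproof}

In the next theorem the thresholds depend on a parameter $h\to\infty$, and everything else is fixed. Let $D_k=E_k^1\log L_k(1)$.

\begin{theorem}\label{th:general}
Assume free switching. Suppose that, for all $k$,
\[
E_k^1(\log L_k(1))^2<\infty,\qquad v_k/h\to\theta_k\in(0,\infty),\qquad u_k/\log h\to\infty,
\]
and that the numbers $\theta_k/(c_kD_k)$ are distinct.

(a) Under a $\rho$-model with $\rho>0$, each of $J^*$, $J_\gamma$ and $J_\ell$ equals $\bar J+o(1)$.

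(b) Under any prior that gives positive probability to all $2^K$ states, the rule \eqref{eq:closed} computed with $\pi_k=q_k=1/2$ has cost at most $J^*+O(1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\subsection{Computing the Indices}

For an SPRT under free switching, $\gamma_k(n)$ is a function of $L_k(n)$. It is obtained from one-dimensional stopping problems that involve no other component.

For $\ell_k$, let $\nu=\inf\{n\ge1:L_k(n)\le1\}$. Identity \eqref{eq:identity} below, with $\sigma=\nu$, and the series for ladder epochs \cite[Sec.~XII.7]{Feller} give
\[
\ell_k=\frac{P_k^1(\nu=\infty)}{E_k^0\nu}
=\exp\Big\{-\sum_{n\ge1}\frac{P_k^0(L_k(n)>1)+P_k^1(L_k(n)\le1)}{n}\Big\}.
\]
This constant does not depend on the thresholds, the costs or the prior.

\section{The Composite Hypothesis Case}
\label{sec:composite}

Suppose that the observations of each component depend on an unknown parameter, which has a prior distribution under each state. Assume that the parameters are independent given $X$. Then $P_k^0$ and $P_k^1$ are mixtures of i.i.d.\ laws.

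\begin{corollary}
Suppose that $P_k^0$ and $P_k^1$ are mutually absolutely continuous on every $\F_k(n)$. Under a $\rho$-model, for any switching sets and any component tests, the $\gamma$-rule minimizes $J$ over all selection rules and has cost \eqref{eq:value}.
\end{corollary}
\begin{IEEEproof}
Neither Section~\ref{sec:pairs} nor Appendix~\ref{app:a} uses independence over time.
\end{IEEEproof}

This covers the generalized and adaptive likelihood ratio tests used in \cite{CZS}, whenever their mean sample sizes under the mixtures are finite. It does not assert that those tests are optimal.

\section{Numerical Examples}
\label{sec:example}

Take the exclusive model with $\pi_k=1/K$ and $c_k=1$. Let the observations be Bernoulli$(1/4)$ in the normal state and Bernoulli$(3/4)$ in the abnormal state, and let $u_k=v_k=m\log3$ for an integer $m\ge1$. The gambler's ruin formulas give
\[
\alpha_k=\beta_k=\epsilon=(1+3^m)^{-1},\qquad a_k=b_k=b=2m(1-2\epsilon),
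\]
and $P_k^1(M_k(0)\ge3^i)=3^{-i}$ for integers $i\ge0$. Hence $\ell_k=1/3$ and $\E_{11}\min(M_j(0),M_k(0))=4/3$.

The minimal cost without switching is $(K+1)b/2$. With free switching, Theorem~\ref{th:exclusive} applies with $\bar J=b+2(K-1)$ and $\Delta=6(K-1)\psi(\epsilon)$. For $K=10$ and $m=13$, the policy of \cite{CZS} costs about $143$. The $\pi c\ell$-rule costs at most $44$, and no admissible strategy improves on it by more than $6\cdot10^{-4}$.

The same model shows why the form of \eqref{eq:errors} matters. Let $K=2$ and $m\ge2$. Run the SPRT on component $1$, take one observation from component $2$, and set $\delta_2=1-\delta_1$. Under the exclusive prior all averaged error probabilities equal $\epsilon$, and no test is interrupted. Yet the cost is $b+1/2<3b/2$. This strategy violates \eqref{eq:errors}.

\section{Conclusion}

The $\rho$-models are exactly the priors under which given tests can always be scheduled optimally by an index, with or without switching. Under the conditional constraints \eqref{eq:errors}, SPRTs in a fixed order solve the whole problem for these priors when switching is forbidden. With free switching, the loss from using SPRTs is bounded by Theorems~\ref{th:exclusive} and~\ref{th:general}; we do not claim that it is zero. Tied instances in Theorem~\ref{th:general} and simultaneous probes are not treated here.

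\section{Appendix}

\subsection{Proof of Theorem~\ref{th:index}(a)}
\label{app:a}

\step{1}{One component}
Drop the subscript. We show that every permitted $\sigma$ satisfies
\begin{equation}\label{eq:one}
\E_Q\sigma\ge\E_Q\big(W\Gamma^{-1}\one_{\{\sigma=N\}}\big).
\end{equation}
We also show that equality holds if, for a constant $\lambda$, $\sigma$ is the first $n\in I$, $n<N$, with $\gamma(n)<\lambda$, and $\sigma=N$ when there is none. The same is true with $\le$ in place of $<$.

Fix $n\in I$ and work on $\{n<N,\ \gamma(n)\le C\}$, where $C$ is arbitrary. Consider maximizing
\[
\E_Q\big(W\one_{\{\sigma=N\}}-\gamma(n)(\sigma-n)\,\big|\,\F(n)\big)
\]
over permitted $\sigma>n$. The value is $0$, because the denominators in \eqref{eq:gamma} lie between $1$ and $\E_Q(N-n|\F(n))<\infty$. The rewards are dominated by the integrable variable $W+CN$, and $N<\infty$. By the optimal stopping theorem \cite{CRS}, it is therefore optimal to stop at the first permitted time at which no continuation has positive conditional gain. At a time $m<N$ this means $\gamma(m)\le\gamma(n)$. So the supremum in \eqref{eq:gamma} is attained at the first $m\in I$, $n<m<N$, with $\gamma(m)\le\gamma(n)$, or at $N$ if there is none.

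Starting from $\nu_0=0$, let $\nu_{i+1}$ be this time for $n=\nu_i$, until $N$ is reached. For permitted $\sigma$, definition \eqref{eq:gamma} gives, on $\{\sigma>\nu_i\}$,
\[
\E_Q(\sigma\wedge\nu_{i+1}-\nu_i\,|\,\F(\nu_i))\ge
\E_Q\big(W\gamma(\nu_i)^{-1}\one_{\{\sigma\wedge\nu_{i+1}=N\}}\,\big|\,\F(\nu_i)\big).
\]
If $\nu_i<\nu_{i+1}=N$, then $\gamma(\nu_i)=\Gamma$. Taking expectations and summing over $i$ proves \eqref{eq:one}. The threshold times described above always equal one of the $\nu_i$. For them, $\sigma>\nu_i$ implies $\sigma\ge\nu_{i+1}$, so every inequality is an equality.

\step{2}{A lower bound for every selection rule}
The variable $W_k/w_k$ is the density of $P_k^1$ with respect to $Q_k$ on $\F_k(N_k)$. By \eqref{eq:pair} and the last paragraph of Section~\ref{sec:pairs},
\[
C_{jk}=\E_Q(W_kn_j+W_jn_k).
\]
Given $\G_j$, the weight $W_k$ is fixed and $n_j$ is permitted. Also, $n_j=N_j$ exactly when $\tau_j<\tau_k$. Apply \eqref{eq:one} conditionally, and do the same with $j$ and $k$ exchanged:
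\begin{equation}\label{eq:two}
C_{jk}\ge\E_Q\Big[W_jW_k\Big(\frac{\one_{\{\tau_j<\tau_k\}}}{\Gamma_j}+\frac{\one_{\{\tau_k<\tau_j\}}}{\Gamma_k}\Big)\Big]
\ge\E_Q\frac{W_jW_k}{\max(\Gamma_j,\Gamma_k)} .
\end{equation}

\step{3}{Equality for the $\gamma$-rule}
Let $\sigma$ be the first $n\in I_j$, $n<N_j$, with $\gamma_j(n)<\Gamma_k$ if $j<k$, or with $\gamma_j(n)\le\Gamma_k$ if $j>k$. Put $\sigma=N_j$ if there is none. The index of $k$ never falls below $\Gamma_k$, so $j$ cannot go beyond $\sigma$ samples before $\tau_k$. At some time $k$ is selected with index $\Gamma_k$, and by then $j$ must have reached $\sigma$ samples. Hence $n_j=\sigma$.

Since $\Gamma_k$ is $\G_j$-measurable, Step 1 gives equality in the first part of \eqref{eq:two}. Moreover, $\tau_j<\tau_k$ implies $\sigma=N_j$ and thus $\Gamma_j\ge\Gamma_k$. This gives equality in the second part. Now use \eqref{eq:split}. \done

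\subsection{Proof of Theorem~\ref{th:index}(b)}
\label{app:b}

For a pair $j\ne k$ and a state $x$ of the other $K-2$ components, let
\begin{equation}\label{eq:z}
z(x)=(z_{01},z_{10},z_{11}),\qquad
z_{st}=\PP(X_j=s,\ X_k=t,\ \text{the others are in state }x).
\end{equation}

\step{1}{For some pair, the vectors $z(x)$ span at least two dimensions}
Suppose not. For each pair we then have $z(x)=p(x)\sum_{x'}z(x')$ with scalars $p(x)$. Let $\mu(A)$ be the left side of \eqref{eq:rho}. For $A$ disjoint from $\{j,k\}$, let $p_A$ be the sum of $p(x)$ over the $x$ that equal $1$ on $A$. Then
\[
\mu(A\cup\{j\})=p_A\pi_j,\qquad \mu(A\cup\{k\})=p_A\pi_k,\qquad
\mu(A\cup\{j,k\})=p_A\,\mu(\{j,k\}).
\]
By the first two identities, $\mu(B)/\prod_{l\in B}\pi_l$ is unchanged when one element of $B$ is replaced by an element outside $B$. It is therefore a number $\kappa_{|B|}$, with $\kappa_1=1$. The third identity gives $\kappa_{s+2}=\kappa_{s+1}\kappa_2$ for $0\le s\le K-2$. So \eqref{eq:rho} holds with $\rho=\kappa_2$, a contradiction. Fix a pair $j,k$ as claimed.

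\step{2}{The instance}
Let all observations be Bernoulli$(1/2)$ in the normal state and Bernoulli$(3/4)$ in the abnormal state. Test $1$ is the SPRT with likelihood ratio thresholds $3/4$ and $3/2$, which takes one observation. Test $2$ has thresholds $3/4$ and $9/4$. It stops after an initial $0$ and otherwise takes two observations, so its means are $3/2$ and $7/4$. All components except possibly $j$ use test $1$.

For a vector $y$ of first observations of the other $K-2$ components, put $\tilde z(y)=\sum_x\PP(y|x)z(x)$. The matrix $(\PP(y|x))$ is a tensor power of an invertible matrix. Hence some $\tilde z(y')$ and $\tilde z(y'')$ are linearly independent. The linear forms
\[
A_1=z_{01}+z_{11},\qquad A_2=\tfrac32z_{01}+\tfrac74z_{11},\qquad B=z_{10}+z_{11}
\]
are linearly independent, and they are positive at every $\tilde z(y)$. So for some $i\in\{1,2\}$, the ratio $A_i/B$ differs at $\tilde z(y')$ and $\tilde z(y'')$. Give component $j$ test $i$, and fix $c_j,c_k$ with $c_j/c_k$ strictly between the two ratios. Then $c_kA_i-c_jB$ is positive at one of these vectors and negative at the other.

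List the other components as $l_1,\dots,l_{K-2}$, and set $c_{l_s}=H^{K-1-s}$ with $H$ large.

\step{3}{An optimal deterministic rule begins with $l_1,\dots,l_{K-2}$}
Otherwise, let $s$ be the first time at which the rule probes a component other than $l_s$ after some history. That history has probability at least $4^{-K}$ in every state. Compare with any rule that does begin in the stated way. The costs of $l_1,\dots,l_{s-1}$ are the same. The deviating rule loses at least $4^{-K}\pi_{l_s}c_{l_s}$ on $l_s$. It gains only $O(c_{l_s}/H)$ on the remaining components, since every run ends by time $K+1$. For large $H$ it is not optimal.

\step{4}{No index policy is optimal}
After this beginning, $J$ equals $C_{jk}$ plus a constant. For an outcome $y$ there are at most three continuations. Their contributions to $C_{jk}$, with the forms evaluated at $\tilde z(y)$, are as follows.
\begin{itemize}
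\item Completing $j$ first contributes $c_kA_i$.
\item Probing $k$ first contributes $c_jB$.
\item If $i=2$, probing $j$ once and then $k$ contributes $c_kA_1+\frac34c_jB\ge\frac14c_kA_2+\frac34c_jB$.
\end{itemize}
The first two are allowed under all switching sets. The indices of $j$ and $k$ do not depend on $y$, so an index policy uses the same continuation for all $y$. For some $p\in\{0,\frac14,1\}$ it therefore has
\[
C_{jk}\ge\sum_y\big[p\,c_kA_i+(1-p)c_jB\big]>\sum_y\min(c_kA_i,\,c_jB),
\]
where strictness follows from Step 2. The right side is attained by choosing between the first two continuations according to $y$. \done

\subsection{Proof of Theorem~\ref{th:order}}
\label{app:order}

Put $m_k=q_kb_k+(1-q_k)a_k$, and take an admissible strategy. The event that $j$ is tested before $k$ is decided before either is observed. It is thus measurable with respect to both $\G_j$ and $\G_k$, and has the same probability $p$ under all the laws in \eqref{eq:pair}. On this event $n_j=N_j$, and otherwise $n_k=N_k$. By \eqref{eq:pair} and \eqref{eq:ww},
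\[
C_{jk}\ge p\,w_km_j+(1-p)w_jm_k\ge\min(w_km_j,\,w_jm_k).
\]
Also $\E(N_k|X_k=1)\ge b_k$. The SPRTs in the order \eqref{eq:order} attain all these bounds at once, so they are optimal by \eqref{eq:split}.

For any other prior, take the instance of Appendix~\ref{app:b}. Under a fixed order, $J$ is a nonnegative combination of the numbers $\E_xN_k$. By \eqref{eq:ww} it is minimized by the SPRTs. SPRTs in a fixed order form an index policy, and Appendix~\ref{app:b} shows that some selection rule is strictly better. \done

\subsection{Proof of Theorem~\ref{th:exclusive}}
\label{app:exclusive}

Steps 1 and 2 are written for every $\rho\ge0$, as they are used again in Appendix~\ref{app:general}. Under $P_k^1$, the process $1/L_k(n)$ is a nonnegative martingale that tends to $0$. So $M_k(n)\downarrow M_k(\infty):=0$, and the supremum defining $\Lambda_k$ is attained. Ville's inequality gives, for finite stopping times $\sigma$,
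\begin{equation}\label{eq:ville}
P_k^1\big(M_k(\sigma)>s\,\big|\,\F_k(\sigma)\big)\le\frac1{sL_k(\sigma)},
\qquad\text{in particular}\quad P_k^1(M_k(0)>s)\le\frac1s .
\end{equation}
It follows that $\bar J$ is finite.

\step{1}{An identity for the pair cost}
Drop the subscript. We have
\[
M(n)-M(n+1)=\frac1{L(n)}\Big(1-\sup_{m>n}\frac{L(n)}{L(m)}\Big)^+ .
\]
Under $P^1$, its conditional mean given $\F(n)$ is $\ell/L(n)$. For a stopping time $\sigma\le\infty$, we also have $P^0(\sigma>n)=E^1(\one_{\{\sigma>n\}}/L(n))$. Summing over $n\ge0$ yields
\begin{equation}\label{eq:identity}
\ell\,E^0\sigma=E^1\big(M(0)-M(\sigma)\big).
\end{equation}
The differences above add up to $M(0)\ge1$, so $\ell>0$.

Put $t_k=\rho b_k/c_k$ and $R_k(n)=(1-q_k)M_k(n)/(w_k\ell_k)$, so that $\Lambda_k=t_k+R_k(0)$. Apply \eqref{eq:identity} to $n_j$ given $\G_j$, and to $n_k$ given $\G_k$. Since $q_j/w_j=\rho/c_j$, formula \eqref{eq:pair} becomes
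\begin{equation}\label{eq:V}
C_{jk}=w_jw_k\,\E_{11}(V_j+V_k),\qquad V_j=R_j(0)-R_j(n_j)+\rho n_j/c_j\ge0 .
\end{equation}
In the rest of the Appendix, $\PP$ and $\E$ without subscripts refer to the law behind $\E_{11}$. For $\rho=0$ this is an auxiliary law, under which admissible strategies still terminate and satisfy \eqref{eq:errors}.

\step{2}{The $\pi c\ell$-rule}
For $j<k$, let
\[
\sigma_j=\inf\{n\ge0:1/g_j(n)>\Lambda_k\},\qquad
\sigma_k=\inf\{n\ge0:1/g_k(n)\ge\Lambda_j\}.
\]
With $\sigma_j$ samples, $j$ loses against every value that the index of $k$ can take. So $n_j\le\sigma_j$, and likewise $n_k\le\sigma_k$. Moreover, $\sigma_j=\infty$ exactly when $\Lambda_j\le\Lambda_k$, and $\sigma_k=\infty$ exactly when $\Lambda_k<\Lambda_j$.

If $\sigma_j<\infty$, then $1/g_j(\sigma_j)$ exceeds all earlier values of $1/g_j$. Hence $L_j(\sigma_j)\le1$ and $R_j(\sigma_j)=R_j(0)$. As $R_j$ is nonincreasing,
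\begin{equation}\label{eq:upperR}
R_j(0)-R_j(n_j)\le R_j(0)\one_{\{\sigma_j=\infty\}},
\end{equation}
and similarly for $k$. For $\rho=0$ this gives $V_j+V_k\le\min(\Lambda_j,\Lambda_k)$, so $J_\ell\le\bar J$. The inequalities $J^*\le J_\gamma\le J_\ell$ hold for every $\rho$, by admissibility and Theorem~\ref{th:index}(a).

\step{3}{The lower bound for $\rho=0$}
Take any admissible strategy. We have $\max(R_j(n_j),R_k(n_k))\le\max(R_j(0),R_k(0))$, and at least one of $n_j=N_j$ and $n_k=N_k$ holds. Therefore
\begin{align*}
V_j+V_k&\ge\min(\Lambda_j,\Lambda_k)-\min(R_j(n_j),R_k(n_k))\\
&\ge\min(\Lambda_j,\Lambda_k)-\min(R_j(N_j),R_k(0))-\min(R_k(N_k),R_j(0)).
\end{align*}
By a change of measure and \eqref{eq:errors}, $\E(\one_{\{\delta_j=1\}}/L_j(N_j)\,|\,\G_j)\le\alpha_j$. Together with \eqref{eq:ville}, this gives
\begin{equation}\label{eq:after}
\PP(\delta_j=1,\ M_j(N_j)>s\,|\,\G_j)\le\min(1,\alpha_j/s).
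\end{equation}
Also $\PP(\delta_j=0,\ M_j(N_j)>s\,|\,\G_j)\le\min(\beta_j,1/s)$. Since $M_k(0)$ is $\G_j$-measurable,
\begin{align*}
\E\min(M_j(N_j),M_k(0))
&\le\int_0^\infty\min(1,1/s)\big[\min(1,\alpha_j/s)+\min(\beta_j,1/s)\big]\,ds\\
&=\psi(\alpha_j)+\psi(\beta_j).
\end{align*}
Dividing by $\min(w_j\ell_j,w_k\ell_k)$ gives a bound on $\E\min(R_j(N_j),R_k(0))$. Now \eqref{eq:split}, \eqref{eq:ww} and \eqref{eq:V} give $J\ge\bar J-\Delta$. \done

\subsection{Proof of Theorem~\ref{th:general}}
\label{app:general}

Throughout, $h$ is large. The constants $C$ and all remainder terms are uniform over strategies.

\step{1}{Estimates for one component}
Drop the subscript, and put $S(n)=\log L(n)$. A change of measure gives $\alpha\le e^{-v}$ and $\beta\le e^{-u}=o(1/h)$. For $s>0$, let $b^+(s)$ be the $P^1$-mean of the first time at which $S(n)\ge s$. The mean overshoot is at most $E^1S(1)^2/D$ by \cite{Lorden70}. So Wald's identity gives $s/D\le b^+(s)\le s/D+C$. For the SPRT,
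\[
0\le b^+(v)-b=E^0\big[e^{S(N)}b^+(v-S(N));\,S(N)\le-u\big]\le C(1+v+u)e^{-u}=o(1).
\]
Thus $b=v/D+O(1)$. Wald's lower bound $Db\ge(1-\beta)\log(1/\alpha)-\log2$ then gives $\log(1/\alpha)\le v+O(1)$.

We need two facts about other tests. First, let a test terminate under both laws, with sample size $\sigma$, false-alarm probability at most $\alpha$, and an arbitrary miss probability $p$. Then
\begin{equation}\label{eq:stable}
E^1\sigma\ge(1-p)b-C(p+1/h)\log h .
\end{equation}
To prove this, take an auxiliary SPRT with thresholds $\log\beta$ and $\log(h/\alpha)$. Its errors are at most $\alpha/h$ and $\beta$, and its $P^1$-mean is $b'\le b+C\log h$. With probability $1/h$, run only the auxiliary test. Otherwise run the given test and, if it declares the normal state, let the auxiliary test decide from fresh observations. The combined test has errors at most $\alpha$ and $\beta$. By the Wald--Wolfowitz theorem,
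\[
b\le(1-1/h)(E^1\sigma+pb')+b'/h,
\]
which rearranges to \eqref{eq:stable}.

Second, fix $\eta\in(0,1)$. Any test $(\sigma,\delta)$ with errors at most $\alpha,\beta$ satisfies
\begin{equation}\label{eq:fast}
P^1\big(\sigma<(1-\eta)b\big)=o(1/h).
\end{equation}
Indeed, let $m=\lfloor(1-\eta)b\rfloor$. Separate the cases $\delta=0$ and $\{\delta=1,\ S(\sigma)\le(1-\eta/2)v\}$ from the rest. The probability is then at most
\[
\beta+\alpha e^{(1-\eta/2)v}+P^1(F),\qquad
F=\Big\{\max_{n\le m}|S(n)-nD|\ge\eta v/3\Big\}.
\]
The first two terms are $o(1/h)$. Doob's inequality gives $(\eta v/3)^2P^1(F)\le E^1[(S(m)-mD)^2;F]$. In particular $P^1(F)\to0$. The variables $(S(m)-mD)^2/m$ are uniformly integrable, so the right side is $o(m)$. This proves \eqref{eq:fast}.

\step{2}{The upper bound in (a)}
Use the notation of Step 2 of Appendix~\ref{app:exclusive}, and condition on $\G_j$. Let $N^+$ be the first time at which $\log L_j(n)\ge v_j$. Then $n_j\le\sigma_j\wedge N^+$. On $\{\sigma_j<N^+\}$ we have $L_j(\sigma_j)\le1$, so the conditional mean of $N^+-\sigma_j$ given $\F_j(\sigma_j)$ is at least $b_j^+(v_j)$. By Ville's inequality, $\{N^+\le\sigma_j<\infty\}$ has probability at most $e^{-v_j}$. Therefore
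\[
\E(n_j|\G_j)\le b_j^+(v_j)\,\PP(\sigma_j\ge N^+|\G_j)\le b_j\,\PP(\sigma_j=\infty|\G_j)+o(1),
\]
with a nonrandom remainder. With \eqref{eq:upperR}, this gives $\E V_j\le\E(\Lambda_j\one_{\{\sigma_j=\infty\}})+o(1)$. Adding the same bound for $k$ yields
\begin{equation}\label{eq:up}
C_{jk}\le w_jw_k\,\E\min(\Lambda_j,\Lambda_k)+o(1).
\end{equation}

\step{3}{The lower bound in (a)}
The ratios $t_k/h$ have distinct positive limits. Name the pair so that $t_j<t_k$ for large $h$. There is then a constant $d>0$ such that $(1-2\eta)t_k-t_j\ge dh$ for all small $\eta>0$ and large $h$. Fix such an $\eta$ and an admissible strategy.

Let $A=\{\tau_j\le\tau_k,\ \delta_j=1\}$. Given $\G_j$, the pair $(n_j,\one_A)$ is a test with false-alarm probability at most $\alpha_j$. Averaging \eqref{eq:stable} gives
\[
\E n_j\ge b_j\PP(A)-C\big(\PP(A^c)+1/h\big)\log h .
\]
Discarding nonnegative terms, we get
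\begin{equation}\label{eq:integrand}
\E(V_j+V_k)\ge\E\Big[\one_A\big(\Lambda_j-R_j(n_j)\big)+\one_{A^c}\big(\rho n_k/c_k-C\log h\big)\Big]-o(1).
\end{equation}
By \eqref{eq:errors}, \eqref{eq:after} and \eqref{eq:fast}, the event
\[
B=\{\delta_j=0\}\cup\{\delta_j=1,\ R_j(N_j)>1/h\}\cup\{N_k<(1-\eta)b_k\}
\]
has probability $o(1/h)$. On $A\setminus B$ we have $n_j=N_j$ and $R_j(n_j)\le1/h$. On $A^c\setminus B$ we have $\tau_k<\tau_j$, so $n_k=N_k\ge(1-\eta)b_k$.

Outside $B$, the integrand in \eqref{eq:integrand} is thus at least $\min(\Lambda_j,(1-2\eta)t_k)-1/h$. On $B$ it is at least $-C\log h$, while this minimum is $O(h)$. Hence
\[
\E(V_j+V_k)\ge\E\min\big(\Lambda_j,(1-2\eta)t_k\big)-o(1).
\]
Since $\Lambda_k\ge t_k$, independence and \eqref{eq:ville} give
\begin{align}
\E\min(\Lambda_j,\Lambda_k)-\E\min\big(\Lambda_j,(1-2\eta)t_k\big)
&=\int_{(1-2\eta)t_k}^\infty\PP(\Lambda_j>r)\PP(\Lambda_k>r)\,dr\notag\\
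&\le C\eta+C\int_0^\infty\frac{\min(1,1/s)}{dh+s}\,ds
=C\eta+o(1),\label{eq:tail}
\end{align}
where $C$ does not depend on $\eta$. Let $h\to\infty$ and then $\eta\to0$. This shows
\begin{equation}\label{eq:low}
C_{jk}\ge w_jw_k\,\E\min(\Lambda_j,\Lambda_k)-o(1).
\end{equation}
Part (a) follows from \eqref{eq:split}, \eqref{eq:ww}, \eqref{eq:up}, \eqref{eq:low} and $J^*\le J_\gamma\le J_\ell$.

\step{4}{Part (b)}
Fix a pair, named so that $b_j/c_j<b_k/c_k$ for large $h$. Fix also a state $x$ of the other components, and let $\E_{st}$ now refer to that state. For $z=(z_{01},z_{10},z_{11})$, put
\[
C_x(z)=c_k(z_{01}\E_{01}n_j+z_{11}\E_{11}n_j)+c_j(z_{10}\E_{10}n_k+z_{11}\E_{11}n_k).
\]
With $z(x)$ as in \eqref{eq:z}, we have $C_{jk}=\sum_xC_x(z(x))$. By full support, every $z(x)$ has positive entries.

For positive $z$, the expression $C_x(z)$ has the form \eqref{eq:pair}, with $\pi_j=z_{10}+z_{11}$, $\pi_k=z_{01}+z_{11}$ and $\rho=z_{11}/(\pi_j\pi_k)$. The derivations of \eqref{eq:V}, \eqref{eq:up} and \eqref{eq:low} are valid for any fixed law of the other sequences. So every admissible strategy has $C_x(z)\ge\Phi(z)-o(1)$, where
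\[
\Phi(z)=\E\min\Big(c_k\big[z_{11}b_j+z_{01}M_j(0)/\ell_j\big],\ c_j\big[z_{11}b_k+z_{10}M_k(0)/\ell_k\big]\Big).
\]
The difference $c_jb_k-c_kb_j$ is of exact order $h$. As in \eqref{eq:tail}, deleting the term with $M_k(0)$ changes $\Phi$ by $o(1)$. By \eqref{eq:ville}, multiplying a truncation level of $M_j(0)$ by a constant changes the truncated mean by $O(1)$. Hence, for each fixed positive $z$,
\[
\Phi(z)=\Psi(z)+O(1),\qquad
\Psi(z)=c_k\big[z_{11}b_j+z_{01}\E\min(M_j(0),h)/\ell_j\big].
\]

For the rule in (b), consider $f=C_x-\Psi$, which is linear in $z$. The lower bound gives $f(z)\ge-O(1)$ at each fixed positive $z$. The rule is the $\pi c\ell$-rule for $z^\circ=(\frac14,\frac14,\frac14)$, so \eqref{eq:up} gives $f(z^\circ)\le O(1)$. Choose $\lambda>0$ such that $z^\circ-\lambda z(x)$ is positive. Then
\[
\lambda f(z(x))=f(z^\circ)-f(z^\circ-\lambda z(x))\le O(1).
\]
Thus this rule has $C_x(z(x))\le\Psi(z(x))+O(1)$, whereas every admissible strategy has $C_x(z(x))\ge\Psi(z(x))-O(1)$. Summing over $x$ and over pairs, and using \eqref{eq:split} and \eqref{eq:ww}, completes the proof. \done

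\begin{thebibliography}{99}
\bibitem{CZS} K. Cohen, Q. Zhao, and A. Swami, ``Optimal index policies for anomaly localization in resource-constrained cyber systems,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 16, 2014. arXiv:1405.4098.
\bibitem{CZ} K. Cohen and Q. Zhao, ``Asymptotically optimal anomaly detection via sequential testing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 11, 2015. arXiv:1405.4659.
\bibitem{GCZ} A. Gurevich, K. Cohen, and Q. Zhao, ``Sequential anomaly detection under a nonlinear system cost,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 14, pp. 3689--3703, 2019.
\bibitem{XF} Y. Xing and G. Fellouris, ``Active sequential signal detection with asynchronous decisions,'' arXiv:2604.04755, 2026.
\bibitem{CZIT} K. Cohen and Q. Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 3, 2015.
\bibitem{HCZ} B. Huang, K. Cohen, and Q. Zhao, ``Active anomaly detection in heterogeneous processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, 2019.
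\bibitem{Sevcik} K. C. Sevcik, ``Scheduling for minimum total loss using service time distributions,'' \emph{J. ACM}, vol. 21, pp. 66--75, 1974.
\bibitem{Gittins} J. C. Gittins, ``Bandit processes and dynamic allocation indices'' (with discussion), \emph{J. Roy. Statist. Soc. B}, vol. 41, pp. 148--177, 1979.
\bibitem{VWB} P. Varaiya, J. Walrand, and C. Buyukkoc, ``Extensions of the multiarmed bandit problem: The discounted case,'' \emph{IEEE Trans. Autom. Control}, vol. 30, pp. 426--439, 1985.
\bibitem{Weber} R. Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, vol. 2, pp. 1024--1033, 1992.
\bibitem{Weiss} G. Weiss, ``On almost optimal priority rules for preemptive scheduling of stochastic jobs on parallel machines,'' \emph{Adv. Appl. Probab.}, vol. 27, pp. 821--839, 1995.
\bibitem{Vu} L. Vu, J. B. Choi, B. Ravindran, and Z. Fu, ``The staged Pandora's box: Reservation indices for cost-aware staged search,'' arXiv:2611.02722, 2026.
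\bibitem{Keener85} R. Keener, ``Further contributions to the `two-armed bandit' problem,'' \emph{Ann. Statist.}, vol. 13, pp. 418--422, 1985.
\bibitem{Keener86} R. Keener, ``Multi-armed bandits with simple arms,'' \emph{Adv. Appl. Math.}, vol. 7, 1986.
\bibitem{Lorden77} G. Lorden, ``Nearly-optimal sequential tests for finitely many parameter values,'' \emph{Ann. Statist.}, vol. 5, pp. 1--21, 1977.
\bibitem{BEK} P. Bank and N. El Karoui, ``A stochastic representation theorem with applications to optimization and obstacle problems,'' \emph{Ann. Probab.}, vol. 32, pp. 1030--1067, 2004.
\bibitem{WW} A. Wald and J. Wolfowitz, ``Optimum character of the sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 19, pp. 326--339, 1948.
\bibitem{BW} D. L. Burkholder and R. A. Wijsman, ``Optimum properties and admissibility of sequential tests,'' \emph{Ann. Math. Statist.}, vol. 34, pp. 1--17, 1963.
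\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{CRS} Y. S. Chow, H. Robbins, and D. Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{Lorden70} G. Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol. 41, pp. 520--527, 1970.
\end{thebibliography}
\end{document}
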